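# Every Click Costs a Slot: On the Limits of Having Both Engagement and Utility with Many Niches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besbes, Kanoria and Kumar (2024) showed that a patient recommender, facing a logit user with one popular and one niche content type, can be nearly optimal for engagement and user utility at once. We determine how far this guarantee extends when there are $K\ge2$ slots and many niche types with i.i.d. values. For their two-point prior, in their limit of rare high values, it survives with $n$ niche types if and only if $n(1-\delta)\to0$ as the discount factor $\delta\to1$.

Our main result concerns infinitely many niche types and any fixed prior with a Pareto tail of shape $\xi\in(0,1)$. Here the guarantee fails even as $\delta\to1$. We find the exact asymptotic utility attainable at full engagement. We then show that the marginal rate at which engagement can be exchanged for utility, in relative terms, is exactly $1/(K-1)$ for every such prior. The supremum over these priors of the factor by which full engagement reduces utility is $\frac K{K-1}e^{-1/K}$. Finally, policies that show at most one niche type at a time earn per-period utility logarithmic in the horizon, whereas the optimum is polynomial.

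## 1. Introduction

Recommendation systems are tuned on clicks because clicks are what they observe. Besbes, Kanoria and Kumar (2024), henceforth BKK, studied what this costs the user in a model with one popular and one niche type of content. They found that maximizing engagement can forfeit much utility, and that the repair is almost free. In their leading example, mixing niche with popular items gives up 0.12% of engagement and gains 53% in utility. In the limit of a patient platform, their policy is optimal for both objectives. They prove this for a two-point prior, report similar gains numerically for Pareto priors, and leave many niche types to future work.

A large catalog has more niches than any one user can try. Exploration then never finishes, and its speed matters. This raises the following question.

*With many niches, can a platform still be nearly optimal for both objectives? If not, at what rate must it trade one for the other?*

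Our answers rest on one observation. If the user chooses an ordinary type, she would also have chosen it had it been exceptional. The two cases can be told apart only once the ordinary type is shown and passed over. A period without a click can therefore screen $K$ types, while a period with a click screens at most $K-1$.

Throughout, niche values are i.i.d., and $T\approx1/(1-\delta)$ is the effective horizon. Our contributions are as follows.

(i) **The exact reach of the guarantee for the two-point prior.** In BKK's limit of rare high values, with infinitely many niche types, the engagement–utility frontier is an explicit polygon (Theorem 1). With $n$ types, both objectives can be asymptotically optimized exactly when $n=o(T)$ (Corollary 1).

(ii) **A conflict that patience does not remove.** Fix a prior with a Pareto tail of shape $\xi\in(0,1)$, take infinitely many niche types, and let $\delta\to1$.

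- (a) **A universal exchange rate.** Among policies whose click rate tends to one, a simple prior-free rule is asymptotically optimal for utility. Giving up a fraction $\varepsilon$ of engagement raises utility by at most a fraction $\varepsilon/(K-1)$, and this slope is attained as $\varepsilon\to0$ (Theorem 2, Corollary 2). With two slots, the exchange is one for one.

- (b) **Sharp constants.** We find the whole frontier for BKK's Pareto family as $\xi\to1$, and the worst-case price of full engagement over all Pareto-tailed priors (Corollary 3, Table 1).

(iii) **Mixing popular with niche content is not enough.** In the setting of (ii), slates with at most one niche type yield utility at most $(1+o(1))\ln T/(1-\xi)$, and this is tight. The optimum is of order $T^\xi$. For BKK's exponential prior ($\xi=0$), such slates are asymptotically optimal for both objectives (Theorem 3).

**Table 1.** Moving from full engagement to optimal utility, as $\delta\to1$.

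| | $K=2$ | $K=3$ | $K=5$ |
|---|---|---|---|
| Engagement lost, BKK's family as $\xi\to1$ | 17.6% | 8.3% | 2.7% |
| Utility gained, BKK's family as $\xi\to1$ | 9.4% | 2.1% | 0.35% |
| Utility gained, supremum over Pareto-tailed priors | 21.3% | 7.5% | 2.3% |

For a fixed Pareto-tailed prior, our bounds on the frontier agree in value and slope at full engagement. We do not determine the rest of that frontier exactly.

### 1.1. Related Literature

*Engagement and Utility.* BKK is the closest work, and we use its choice model, objectives and priors. Its theorems concern one niche type and are consistent with ours. Kleinberg et al. (2022) derive misalignment from inconsistent preferences, and Milli et al. (2021) study how to measure value. In our setting preferences are consistent, and the conflict comes from what choices reveal.

*Infinitely Many Arms.* Berry et al. (1997) analyzed run-based strategies for infinitely many Bernoulli arms, and the policy attaining Theorem 3 is of that kind. Later work includes Carpentier and Valko (2015) and Pilliat (2025), who allows unbounded arm distributions. In that literature the learner observes the reward it optimizes. Our platform sees only a choice, and its click probabilities saturate as utility grows.

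*Learning from Comparisons.* Retaining a winner is a familiar device in dueling and logit bandits (Chen and Frazier 2017, Saha and Gopalan 2019), as are knockout tournaments (Falahatgar et al. 2017). We borrow both. The name "winner stays" is Chen and Frazier's, although their rule differs from ours. Counting losers is the classical lower bound for finding a maximum (Knuth 1998). We also use the independence of ranks and order statistics, a standard tool for secretary problems; see Kim et al. (2026) for limits of rank-based stopping under Pareto rewards. To our knowledge, the trade-off created by the outside option, and its exact rate, are new.

**Organization of the paper.** Section 2 sets up the model. Section 3 treats the two-point prior and Section 4 treats Pareto tails. Section 5 concludes. Proofs are in the Appendix.

## 2. Model

There is a popular type with base utility $V_{\sf P}\ge0$. There are also $n$ niche types, whose base utilities $V_1,V_2,\dots$ for the user are i.i.d. with law $F$. Unless stated otherwise, $n=\infty$. Each type has unlimited items.

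In period $t=0,1,\dots$ the platform shows a slate of $K\ge2$ items. An item's utility is the base utility of its type plus an independent, zero-mean, unit-scale Gumbel shock. The outside option has base utility zero and its own shock. The user picks the best option, and a *click* is any choice other than the outside option. A type *loses* in a period if it is shown and none of its items is chosen.

A policy $\pi$ observes only past slates and choices. It may randomize, and it may depend on $F$, $V_{\sf P}$ and $\delta\in(0,1)$. By symmetry, we assume that niche types are first shown in the order $1,2,\dots$. A type not yet shown is *fresh*.

Let $W_t$ be the sum of $e^{V}$ over the items in the slate. The click probability is $W_t/(1+W_t)$ and the expected utility is $\ln(1+W_t)$ (Anderson et al. 1992, Chapter 2). With $w_t=(1-\delta)\delta^t$, define

$$
{\sf Eng}(\pi)=\sum_{t\ge0}w_t\,\mathbb P(\text{click at }t),\qquad {\sf Util}(\pi)=\sum_{t\ge0}w_t\,\mathbb E\ln(1+W_t).
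$$

These are BKK's objectives multiplied by $1-\delta$. Their suprema over policies are ${\sf Eng}^*$ and ${\sf Util}^*$. We set $T=1/\ln(1/\delta)$, so that $w_t=\int_{t/T}^{(t+1)/T}e^{-s}\,ds$.

## 3. Analysis of the Two-Point Prior with Many Niche Types

In this section $V_i=(1-p)/p$ with probability $p$, and $V_i=-1$ otherwise. As in BKK, $p\to0$ before $\delta\to1$.

**${\sf WS}_j$: the winner stays.** This policy shows $j$ distinct niche types and $K-j$ popular items. A niche type that is chosen stays for the next period. One that loses is replaced by a fresh type, or by a popular item if no fresh type remains.

For $j=0,\dots,K$, put $\omega_j=(K-j)e^{V_{\sf P}}+je^{-1}$ and

$$
\alpha_j=\frac{\omega_j}{1+\omega_j},\qquad \beta_j=\ln(1+\omega_j)+j+\frac{\delta}{1-\delta}\,j\Big(1-\frac{e^{-1}}{1+\omega_j}\Big).
$$

**Theorem 1 (Frontier for the Two-Point Prior).** *Fix $K$, $V_{\sf P}$ and $\delta$, take $n=\infty$, and let $p\to0$. The engagement and utility of ${\sf WS}_j$ tend to $\alpha_j$ and $\beta_j$. Conversely, for every policy $\pi$ there is a probability vector $\lambda$ with*

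$$
{\sf Eng}(\pi)=\sum_j\lambda_j\alpha_j+o(1),\qquad{\sf Util}(\pi)\le\sum_j\lambda_j\beta_j+o(1),
$$

*where the errors are uniform over policies.*

Lotteries over the policies ${\sf WS}_j$ therefore trace the whole limiting frontier. For $K=2$, $V_{\sf P}=1$ and $\delta\to1$, its vertices, as fractions of ${\sf Eng}^*$ and ${\sf Util}^*$, are approximately $(1,0)$, $(0.89,0.58)$ and $(0.50,1)$.

**Corollary 1 (How Many Niches Are Too Many).** *Let $n=n(\delta)\ge1$. There are policies $\pi=\pi_{\delta,p}$ with*

$$
\lim_{\delta\to1}\liminf_{p\to0}\ \min\Big\{\frac{{\sf Eng}(\pi)}{{\sf Eng}^*},\frac{{\sf Util}(\pi)}{{\sf Util}^*}\Big\}=1
$$

*if and only if $n(1-\delta)\to0$.*

In this limit almost no user ever meets a type she likes, so one might attribute the conflict to the order of limits. In the next section the prior is fixed, and every user can soon be given a type that she almost always clicks. The conflict remains.

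## 4. Analysis of Priors with a Pareto Tail

Call $F$ *Pareto-tailed* if $\mathbb P(V>v)\sim(v/c)^{-1/\xi}$ as $v\to\infty$, for some $c>0$ and $\xi\in(0,1)$. This covers BKK's zero-mean family

$$
F^\xi(v)=1-\Big(1+\frac{\xi(v+1)}{1-\xi}\Big)^{-1/\xi},\qquad v\ge-1.
$$

Its limit at $\xi=0$ is the exponential prior $F^0(v)=1-e^{-(v+1)}$. In this section $F$, $K$ and $V_{\sf P}$ are fixed while $\delta\to1$.

**${\sf KWS}$: a knockout, and then the winner stays.** Showing the user's best known type makes a click almost certain, which limits screening to $K-1$ types per period. The following policy screens faster at first by rarely showing that type.

> **Algorithm 1: ${\sf KWS}(\tau)$, for $\tau\ge0$.** Keep queues at levels $1,2,\dots$, initially empty. Never show a type again after it loses.
>
> 1. While $t<\lceil\tau T\rceil$: if the queue at some level $k$ holds $K$ types, remove them and show them, as a *match at level $k$*. Otherwise show $K$ fresh types, as a match at level $k=0$. The chosen type, if any, joins the queue at level $k+1$.
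> 2. Afterwards: show the type chosen in the previous period, if any. Fill the other slots with distinct queued types while they last, and then with fresh types. A type leaves its queue when shown.

The policy ${\sf KWS}(0)$ is ${\sf WS}_K$, which uses neither $F$ nor $\delta$.

Two no-click rates govern the result. Let $F_0=F$. For a slate of $K$ types drawn independently from $F_k$, let $\gamma_k$ be the click probability, and let $F_{k+1}$ be the law of the chosen type's base utility given a click. Define

$$
a_+=1-\gamma_0,\qquad a_-=\frac KS-(K-1),\qquad\text{where } S=\sum_{k\ge0}\prod_{j<k}\frac{\gamma_j}K .
$$

Thus $a_+$ is the no-click rate of a fresh slate. Lemma 5 shows that $a_-$ is the long-run no-click rate of the knockout, and that $0<a_-\le a_+$.

We measure utility in units of

$$
{\sf U}_0=c\,\Gamma(1-\xi)\,\Gamma(1+\xi)\,\big((K-1)T\big)^\xi .
$$

For $0\le\varepsilon<a\le1$, let

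$$
\Phi_a(\varepsilon)=\frac{1-\varepsilon/a}{\Gamma(1+\xi)}\int_0^\infty e^{-\sigma}\Big[\sigma+\Big(1+\frac a{K-1}\Big)\ln\frac a{a-\varepsilon}\Big]^\xi d\sigma. \tag{1}
$$

Set $\Phi_a(a)=0$, and let $\bar\Phi_a(\varepsilon)$ be the maximum of $\Phi_a$ on $[0,\min(\varepsilon,a)]$.

**Theorem 2 (Frontier Bounds for Pareto Tails).** *Let $F$ be Pareto-tailed, take $n=\infty$, and let $\delta\to1$.*

*(i) Uniformly over all policies, ${\sf Util}(\pi)/{\sf U}_0\le\bar\Phi_{a_+}(1-{\sf Eng}(\pi))+o(1)$.*

*(ii) Fix $\tau\ge0$ and put $\varepsilon=a_-(1-e^{-\tau})$. Under ${\sf KWS}(\tau)$, we have ${\sf Eng}\to1-\varepsilon$ and $\liminf{\sf Util}/{\sf U}_0\ge\Phi_{a_-}(\varepsilon)$.*

**The exchange rate.** Taking $\tau=0$ shows that ${\sf Eng}^*\to1$. Define the frontier $u(\varepsilon)$ as the supremum of $\limsup{\sf Util}(\pi_\delta)/{\sf U}_0$ over families of policies with $\liminf{\sf Eng}(\pi_\delta)\ge1-\varepsilon$. Theorem 2 gives

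$$
\bar\Phi_{a_-}\le u\le\bar\Phi_{a_+}. \tag{2}
$$

The slope of $\Phi_a$ at zero depends on neither $a$ nor $\xi$, which yields the following.

**Corollary 2 (Universal Exchange Rate).** *For every Pareto-tailed prior,*

$$
u(0)=1,\qquad u(\varepsilon)\le1+\frac\varepsilon{K-1},\qquad\lim_{\varepsilon\downarrow0}\frac{u(\varepsilon)-1}\varepsilon=\frac1{K-1},
$$

*and ${\sf WS}_K$ attains $u(0)$. Moreover, there is $\eta=\eta(F,K)>0$ such that, for all $\delta$ close to $1$, no policy has both ${\sf Eng}\ge(1-\eta){\sf Eng}^*$ and ${\sf Util}\ge(1-\eta){\sf Util}^*$.*

The number $u(1)=\limsup{\sf Util}^*/{\sf U}_0$ is the price of full engagement. The two sides of (2) merge when the prior concentrates near one point, as $F^\xi$ does when $\xi\to1$.

**Corollary 3 (Sharp Constants).** *Put $a=e/(K+e)$ and $\kappa=a/(K-1)$.*

*(i) As $\xi\uparrow1$, the frontier $u$ of $F^\xi$ converges uniformly to the running maximum of*

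$$
\Big(1-\frac\varepsilon a\Big)\Big(1+(1+\kappa)\ln\frac a{a-\varepsilon}\Big),\qquad 0\le\varepsilon<a. \tag{3}
$$

*This function peaks at $\varepsilon=a(1-e^{-\kappa/(1+\kappa)})$ with value $(1+\kappa)e^{-\kappa/(1+\kappa)}$. That value is the supremum of $u(1)$ over the family $F^\xi$, $0<\xi<1$.*

*(ii) The supremum of $u(1)$ over all Pareto-tailed priors is $\frac K{K-1}e^{-1/K}$. It is unchanged if the prior must have mean zero.*

**One niche type at a time.** Call a policy *single-niche* if each of its slates contains at most one niche type, possibly alongside popular items. This includes BKK's policies applied to one niche type after another. It also includes every rule that scores the types and fills the slate from the top-scoring one.

**Theorem 3 (Single-Niche Policies).** *Let $F$ be Pareto-tailed, or let $F=F^0$ and $\xi=0$. Take $n=\infty$. As $\delta\to1$, the best utility of a single-niche policy is*

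$$
(1+o(1))\,\frac{\ln T}{1-\xi},
$$

*and this is attained with ${\sf Eng}\to1$. For $F=F^0$, also ${\sf Util}^*\sim\ln T$.*

Within BKK's family, therefore, both objectives can be asymptotically optimized together if and only if $\xi=0$. For $\xi>0$, two policies can both have click rates tending to one while their utilities are of orders $\ln T$ and $T^\xi$.

## 5. Conclusion

With infinitely many independent Pareto-tailed niches, most of the available utility comes from showing niche types against each other. Doing so costs no engagement in the limit. The remaining utility must be bought with periods in which the user does not click, at a marginal rate of $1/(K-1)$ at best.

Three questions remain. The first is to close the gap in (2) for a fixed prior. The second is whether the exact engagement maximizer earns ${\sf U}_0$ asymptotically, or less. The third is what happens when niche values are correlated, so that one choice is informative about many types.

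# Appendix

Appendix A collects two facts about Pareto tails. Appendices B to E prove the results in order. Appendix F proves three helper lemmas used for Theorem 2.

## A. Useful Technical Results

Let $F$ be Pareto-tailed. Write $V_i=Q(U_i)$, where the $U_i$ are i.i.d. uniform on $(0,1)$, $Q$ is nonincreasing, and $Q(x)\sim cx^{-\xi}$ as $x\to0$.

**Lemma 1.** *For $\theta\in(0,1)$, $\mathbb E(\min_{i\le m}U_i)^{-\theta}\le\Gamma(1-\theta)(m+1)^\theta$. For $1\le r<1/\xi$, $\mathbb E(\max_{i\le m}V_i^+)^r=O(m^{r\xi})$.*

*Proof.* The first expectation is the beta integral $\Gamma(1-\theta)\Gamma(m+1)/\Gamma(m+1-\theta)$. Log-convexity gives $\Gamma(x+\theta)\le x^\theta\Gamma(x)$, and hence the bound. The second claim follows because $Q(x)^+\le Cx^{-\xi}$ on $(0,1)$ for some $C$. ∎

Given $M\ge1$, put $q=M/T$. Call type $i$ *high* if $U_i\le q$, and *low* otherwise.

**Lemma 2.** *Fix $M$ and $R$. There is an event $\mathcal G$, not depending on the policy, with $\mathbb P(\mathcal G)\to1$ and the following property. On $\mathcal G$, whenever a slate in a period $t<RT$ contains a high type, the user chooses the type with the smallest $U_i$ in that slate.*

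*Proof.* Attach shocks to periods and slots, counting the outside option as a slot. With probability tending to one, all shocks before $RT$ lie in $[-2\ln T,2\ln T]$. Only the first $N=K\lceil RT\rceil$ types can appear in these periods.

Fix $\eta\in(0,1)$. The expected number of distinct $i,j\le N$ with $U_i\le q$ and $U_i\le U_j\le(1+\eta)U_i$ is at most $\eta N^2q^2=O(\eta)$. Suppose there is no such pair. If $i$ is high and $U_j>U_i$, then for large $T$,

$$
V_i-V_j\ge Q(U_i)-Q((1+\eta)U_i)\ge c_\eta T^\xi>4\ln T,
$$

where $c_\eta>0$. Also $V_i\ge Q(q)>V_{\sf P}+4\ln T$.

Let $\mathcal G$ be the event that the shocks are bounded as above and all these gaps exceed $4\ln T$. It has the stated property, and $\limsup\mathbb P(\mathcal G^c)=O(\eta)$ for every $\eta$. ∎

## B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Call a type a *gem* if its value is $G=(1-p)/p$. Let $\mathbb P_0$ be the law of the interaction when there is no gem, and $\mathbb P_i$ the law when $i$ is the only gem. Let $j_t$ be the number of niche items shown at $t$.

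Only the first $N=K(t+1)$ types matter up to period $t$. Split according to whether they include zero, one or more gems. This gives

$$
\mathbb P(\text{click at }t)=\mathbb E_0\alpha_{j_t}+O(Np),
$$

$$
\mathbb E\ln(1+W_t)=\mathbb E_0\ln(1+\omega_{j_t})+\sum_{i\le N}\mathbb P_i(i\text{ shown at }t)+O(N^2p).
$$

Couple $\mathbb P_0$ and $\mathbb P_i$ by using the same shocks and the same random seed for the policy. Raising $V_i$ does not change the choice when $i$ is absent or already chosen. The histories therefore agree until $i$ first loses under $\mathbb P_0$, and so

$$
\mathbb P_i(i\text{ shown at }t)\le\mathbb P_0(i\text{ lost before }t\text{ or is shown at }t).
$$

For ${\sf WS}_j$ this is an equality up to $O(te^{-G})$. Indeed, the histories agree until $i$ is first shown, and a sole gem loses with probability $O(e^{-G})$ per period.

Let $C_t$ count the niche types that lost before $t$ or are shown at $t$. Summing over $t$ gives, for any $n$ and uniformly over policies,

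$$
{\sf Eng}=\sum_tw_t\mathbb E_0\alpha_{j_t}+o(1),\qquad{\sf Util}\le\sum_tw_t\mathbb E_0[\ln(1+\omega_{j_t})+C_t]+o(1), \tag{4}
$$

with equality for ${\sf WS}_j$. Next,

$$
C_t\le j_t+\sum_{s<t}\big(j_s-\mathbf 1\{\text{a niche item is chosen at }s\}\big),
$$

again with equality for ${\sf WS}_j$ when $n=\infty$. Given $j_s=j$, the summand has $\mathbb P_0$-mean $j(1-e^{-1}/(1+\omega_j))$. Since $\sum_{t>s}w_t=w_s\delta/(1-\delta)$, the theorem follows with $\lambda_j=\sum_tw_t\mathbb P_0(j_t=j)$. ∎

*Proof of Corollary 1.* Run ${\sf WS}_1$ on only $m\le n$ types. Under $\mathbb P_0$ the displayed niche type loses with probability at least $1/2$. So all $m$ types have lost after a time of mean at most $2m$, and from then on $j_t=0$ and $C_t=m$. By (4) and Jensen's inequality, as $p\to0$ this policy has engagement at least $\alpha_0\delta^{2m}$ and utility at least $(\beta_0+m)\delta^{2m}$.

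By (4), no policy exceeds engagement $\alpha_0$ or utility $\beta_0+n$ in this limit. If $n(1-\delta)\to0$, taking $m=n$ proves the claim.

Otherwise $n(1-\delta)\ge x$ along a sequence $\delta\to1$, for some $x>0$. Taking $m=\lfloor x/(1-\delta)\rfloor$ shows that ${\sf Util}^*=\Omega(T)$. The converse in Theorem 1 also holds for finite $n$. Since $\alpha_j<\alpha_0$ for $j\ge1$, an engagement ratio tending to one forces $\lambda_0\to1$. Since $\beta_j\le\beta_0+K/(1-\delta)$, the utility is then $o(T)$. ∎

## C. Proof of Theorem 2

### C.1. The bound for all policies

Fix $M$. All $o(\cdot)$ terms refer to $\delta\to1$ and are uniform over policies.

**Step 1: an idealized user.** Consider a user who, whenever the slate contains a high type, picks the type with the smallest $U_i$ and then its item with the largest shock. On other slates she behaves as the real user does. We continue to score period $t$ by $\ln(1+W_t)$.

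On $\mathcal G$ the two histories agree before $RT$. For both users,

$$
0\le\ln(1+W_t)\le O(1)+\max_{i\le K(t+1)}V_i^+.
$$

By Lemma 1 and Hölder's inequality, the periods before $RT$ contribute $o(T^\xi)$ on $\mathcal G^c$. Later periods contribute $O\big(T^\xi\int_R^\infty e^{-s}(1+s)^\xi ds\big)$. As $R$ is arbitrary, the idealization changes ${\sf Util}$ by $o(T^\xi)$. Likewise it changes ${\sf Eng}$ by $o(1)$. We work with the idealized user from now on.

**Step 2: deciding which types are high as late as possible.** Generate type $i$ from three independent variables:

- a flag $Z_i\sim\text{Bernoulli}(q)$;
- a mark $H_i$, uniform on $(0,1)$;
- a low value $L_i$, distributed as $Q(U)$ given $U>q$.

If $Z_i=1$, the type is high and $U_i=qH_i$. Otherwise $V_i=L_i$.

We *expose* types as follows. This is a device of the analysis and gives the policy no information. In each period, let $A$ be the set of unexposed niche types in the slate.

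1. If the slate contains an exposed high type, expose all of $A$.
2. Otherwise compute the *provisional choice*, the option that would be chosen if every niche type in the slate had its low value. Expose every type in $A$ except the type of the provisional choice. If one of these is high, expose the rest of $A$ too.

Suppose a type $i\in A$ stays unexposed. Then all other niche types in the slate are low, and the provisional choice is the actual choice whether or not $i$ is high. Hence neither the history nor the order of exposure depends on unexposed flags and marks.

We may therefore draw flags and marks at the moment of exposure. The $k$-th exposed type receives the flag $Z^{(k)}$, and the $j$-th exposed high type receives the mark $H^{(j)}$. These two i.i.d. sequences are independent of each other and of the low values, shocks and seed.

Let $\mathcal F_t$ record the seed, the history before $t$, and the exposure times and triples $(Z_i,H_i,L_i)$ of the types exposed before $t$. Define:

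- $D_t$, the number of types exposed before $t$, and $N_t$, the number of these that are high;
- $x_t$, the indicator that slate $t$ contains one of these $N_t$ types;
- $I_t$, the indicator that slate $t$ consists of $K$ distinct niche types not exposed before $t$ and receives no click;
- $y_t=\mathbb E[I_t\mid\mathcal F_t]$.

**Lemma 3.** *Almost surely, $y_t\le a_+(1-x_t)$.*

The proof is in Appendix F.1.

**Step 3: only the ranks of high types are learned.** Low types have value at most $Q(q)$. The high types in slate $t$ that were not exposed before $t$ have expected total value at most $K\int_0^qQ=o(1)$. Therefore

$$
\mathbb E\ln(1+W_t)\le O(1)+Q(q)+\mathbb E\Big[x_t\,Q\big(q\min_{j\le N_t}H^{(j)}\big)\Big],
$$

where the last integrand is zero if $x_t=0$.

Condition on the low values, shocks, seed and flag sequence. The event $\{N_t=m,\ x_t=1\}$ is then determined by the relative order of $H^{(1)},\dots,H^{(m)}$. To see this, run the interaction until period $t$ begins or an $(m+1)$-st high type is exposed. The relative order of i.i.d. uniforms is independent of their minimum. Lemma 1 thus gives, uniformly in $t$,

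$$
\mathbb E\ln(1+W_t)\le O(1)+Q(q)+(1+o(1))\,c\,\Gamma(1-\xi)\,\mathbb E\Big[x_t\Big(\frac{N_t+1}q\Big)^\xi\Big]. \tag{5}
$$

**Step 4: a click costs a slot.** Suppose $K$ types are exposed in period $s$ and none is high. Then the provisional choice was the outside option, so $I_s=1$. Hence

$$
D_t\le(K-1)t+\sum_{s<t}I_s+N_t .
$$

It follows that $(N_t+1)/q\le(K-1)t+\sum_{s<t}y_s+\Delta_t$, where

$$
\Delta_t=\Big|\sum_{s<t}(I_s-y_s)\Big|+N_t+\frac{1+|N_t-qD_t|}q .
$$

The first sum is a martingale with increments bounded by one. Also $N_t=\sum_{k\le D_t}Z^{(k)}$ and $D_t\le Kt$, so Doob's maximal inequality gives $\mathbb E|N_t-qD_t|\le2\sqrt{qKt}$. Thus

$$
\mathbb E\Delta_t\le\sqrt t+qKt+\frac{1+2\sqrt{qKt}}q .
$$

Since $\sum_tw_tt\le T$, Jensen's inequality gives

$$
\sum_tw_t\mathbb E\Delta_t^\xi\le T^\xi\big(1/M+2\sqrt{K/M}+o(1)\big)^\xi .
$$

Insert these bounds in (5), using the subadditivity of $z\mapsto z^\xi$ and $Q(q)\sim c(T/M)^\xi$. We obtain

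$$
{\sf Util}\le c\,\Gamma(1-\xi)\sum_tw_t\,\mathbb E\Big[x_t\Big((K-1)t+\sum_{s<t}y_s\Big)^\xi\Big]+T^\xi\big(CM^{-\xi/2}+o(1)\big), \tag{6}
$$

where $C$ depends only on $F$ and $K$.

**Step 5: a control problem.** The next lemma says that it is best to place all fast screening at the start. It is proved in Appendix F.2.

**Lemma 4.** *Let $a\in(0,1]$. Let $y:[0,\infty)\to[0,a]$ be a random measurable function, and put $\varepsilon=\mathbb E\int_0^\infty e^{-s}y(s)\,ds$. Then*

$$
\mathbb E\int_0^\infty e^{-s}\Big(1-\frac{y(s)}a\Big)\Big((K-1)s+\int_0^sy\Big)^\xi ds\le(K-1)^\xi\,\Gamma(1+\xi)\,\Phi_a(\varepsilon).
$$

*Moreover, $\Phi_a$ is continuous and concave, $\Phi_a(0)=1$, and $\Phi_a'(0)=1/(K-1)$.*

Apply this with $a=a_+$ and $y(s)=y_{\lfloor sT\rfloor}$. Lemma 3 gives $x_t\le1-y_t/a_+$, so the main term of (6) is at most ${\sf U}_0\Phi_{a_+}(\varepsilon)$. Since $I_t=1$ implies that there is no click,

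$$
\varepsilon=\sum_tw_t\mathbb EI_t\le1-{\sf Eng}(\pi)+o(1).
$$

The function $\bar\Phi_{a_+}$ is nondecreasing and uniformly continuous. Letting $\delta\to1$ and then $M\to\infty$ proves part (i).

### C.2. The performance of ${\sf KWS}$

Let $Y_t$ count the periods without a click among the first $t$ periods of a knockout that is run forever. The following lemma is proved in Appendix F.3.

**Lemma 5.** *Almost surely $Y_t/t\to a_-$, and $\frac{(K-1)a_+}{K-a_+}\le a_-\le a_+$. If a sequence of priors converges weakly to the point mass at $v$, then both $a_-$ and $a_+$ tend to $1/(1+Ke^v)$.*

Fix $s>\tau$ and $0<\nu<(K-1)s+a_-\tau$, and let $t=\lfloor sT\rfloor$. In a period with a click $K-1$ types lose, and in any other period $K$ do. No type loses twice. So at least $(K-1)t+Y_{\lceil\tau T\rceil}$ types are shown before $t$. By Lemma 5, these include the first $\lfloor\nu T\rfloor$ types with probability tending to one. The probability that none of those is high tends to $e^{-M\nu}$.

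Suppose they have all been shown, one of them is high, and $\mathcal G$ holds with $R>s$. Then the type with the smallest $U_i$ among those shown has never lost. A match at level $k$ needs at least $K^k$ matches at level zero, so the queues hold $O(\ln T)$ types when the knockout ends. They are empty well before $t$. That type is therefore in slate $t$.

As $M$ is arbitrary, with probability tending to one there is a click at $t$ and

$$
\ln(1+W_t)\ge\max_{i\le\nu T}V_i .
$$

After division by $T^\xi$, the right side converges in law to $c(\nu/E)^\xi$, where $E$ is standard exponential. This limit has mean $c\,\Gamma(1-\xi)\nu^\xi$. Apply Fatou's lemma for each $s$, let $\nu$ increase to its upper limit, and apply Fatou's lemma in $s$. This gives

$$
\liminf\frac{\sf Util}{T^\xi}\ge c\,\Gamma(1-\xi)\int_\tau^\infty e^{-s}\big((K-1)s+a_-\tau\big)^\xi ds .
$$

Substituting $s=\tau+\sigma$ and $e^{-\tau}=1-\varepsilon/a_-$ yields $\liminf{\sf Util}/{\sf U}_0\ge\Phi_{a_-}(\varepsilon)$.

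By dominated convergence, the periods after the knockout contribute $o(1)$ to $1-{\sf Eng}$. For $s\le\tau$ we have $\mathbb EY_{\lfloor sT\rfloor}/T\to a_-s$, so the knockout contributes $a_-\int_0^\tau e^{-s}ds+o(1)=\varepsilon+o(1)$. This proves part (ii). ∎

## D. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The three displayed claims follow from (2) and the last sentence of Lemma 4. Theorem 2(ii) with $\tau=0$ covers ${\sf WS}_K$.

Since $\Phi_{a_-}'(0)>0$, we have $\liminf{\sf Util}^*/{\sf U}_0\ge\max\Phi_{a_-}>1$. A policy with ${\sf Eng}\ge(1-\eta){\sf Eng}^*$ has ${\sf Util}/{\sf U}_0\le1+\eta/(K-1)+o(1)$. It suffices to choose $\eta$ with $1+\eta/(K-1)<(1-\eta)\max\Phi_{a_-}$. ∎

*Proof of Corollary 3.* For any $a$, formula (1) at $\xi=1$ equals (3) with $\kappa=a/(K-1)$. Writing $1-\varepsilon/a=e^{-\tau}$, it becomes $e^{-\tau}(1+(1+\kappa)\tau)$. This is maximized at $\tau=\kappa/(1+\kappa)$. The maximum value $(1+\kappa)e^{-\kappa/(1+\kappa)}$ increases with $\kappa$.

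For $\xi<1$ and $h\ge0$, the inequality $(\sigma+h)^\xi\le\sigma^\xi+\xi h\sigma^{\xi-1}$ gives

$$
\int_0^\infty e^{-\sigma}(\sigma+h)^\xi d\sigma\le\Gamma(1+\xi)(1+h).
$$

So (1) is at most its value at $\xi=1$. We always have $a_+<1$. For $F^\xi$ we have $a_+\le e/(K+e)$, because $V\ge-1$. Together with (2), this proves both upper bounds on $u(1)$.

As $\xi\to1$, $F^\xi$ converges weakly to the point mass at $-1$. By Lemma 5, both $a_-$ and $a_+$ tend to $e/(K+e)$. Formula (1) is jointly continuous in $a$, $\xi$ and $\varepsilon/a\in[0,1]$. So both sides of (2) converge uniformly to the running maximum of (3), which proves (i).

For (ii), take the law of $bV$, where $V\sim F^\xi$ and $b>0$. It is Pareto-tailed and has mean zero. As $\xi\to1$, both $a_-$ and $a_+$ tend to $1/(1+Ke^{-b})$. Letting $b\to\infty$ gives $\kappa\to1/(K-1)$, and hence the stated value. ∎

## E. Proof of Theorem 3

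**Upper bound.** Under a single-niche policy, each period's likelihood involves at most one $V_i$. The $V_i$ are therefore independent given the history and seed.

Let $C=1+Ke^{V_{\sf P}}$ and $\varphi(v)=e^v/(C+e^v)$. Up to a constant, each period multiplies the likelihood of $V_i=v$ by one of

$$
1,\qquad \frac1{b+e^v},\qquad \frac{e^v}{b+e^v},\qquad\text{with }0<b\le C.
$$

The ratio of $\varphi$ to each of these is nondecreasing. Every posterior at time $t$ is thus dominated, in the likelihood-ratio order, by the law proportional to $\varphi^t\,dF$.

For large $t$ take $h=\ln t+\ln\ln t$, so that $\varphi(h)^t\to1$. For the displayed niche type $i$,

$$
\mathbb E[(V_i-h)^+\mid\text{history}]\le\frac{\mathbb E(V-h)^+}{\varphi(h)^t\,\mathbb P(V>h)}=\Big(\frac\xi{1-\xi}+o(1)\Big)h,
$$

by integrating the tail. Also $\ln(1+W_t)\le h+(V_i-h)^++O(1)$. Hence $\mathbb E\ln(1+W_t)\le(1+o(1))\ln t/(1-\xi)$, uniformly over single-niche policies. Averaging with the weights $w_t$ gives the bound.

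For $F^0$, we have $\mathbb E\max_{i\le m}V_i^+=\ln m+O(1)$. Hence ${\sf Util}^*\le\ln T+O(1)$ with no restriction on the policy.

**Attainment.** Let $B=\lceil Te^{-\sqrt{\ln T}}\rceil$, so that $\ln B\sim\ln T$. Fill the slate with one fresh type. Move to the next type at the first period without a click, and commit forever after $B$ consecutive clicks.

A type of value $v$ passes this test with probability $s(v)=(1+e^{-v}/K)^{-B}$. Hence $\bar s=\mathbb Es(V)\ge e^{-1}\mathbb P(V>\ln B)$. A trial has mean length at most $\mathbb E\min(B,1+Ke^V)$. This is at most $B$ in general, and is $O(\ln B)$ for $F^0$. By Wald's identity, the mean time to commit is at most $B(\ln B)^{O(1)}=o(T)$ in both cases.

The committed value $V^*$ is independent of that time and has law $s\,dF/\bar s$. Thus ${\sf Util}\ge(1-o(1))\,\mathbb E(V^*)^+$.

Fix $\theta\in(0,1)$. Then $s(\theta\ln B)$ decays faster than every power of $B$. It follows that

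$$
\mathbb P(V^*>\theta\ln B)\to1,\qquad\bar s\le(1+o(1))\,\mathbb P(V>\theta\ln B).
$$

The first statement gives ${\sf Eng}\to1$, and letting $\theta\to1$ settles the case $\xi=0$. For $\xi>0$, take $h=\ln B+\ln\ln B$, so that $s(h)\to1$. Then

$$
\mathbb E(V^*)^+\ge\frac{s(h)\,\mathbb E[V;V>h]}{\bar s}\ge(1-o(1))\,\theta^{1/\xi}\,\frac{\ln B}{1-\xi}.
$$

Letting $\theta\to1$ completes the proof. ∎

## F. Proofs of Helper Lemmas

### F.1. Proof of Lemma 3

We claim that, given $\mathcal F_t$, the variables $Z_i,H_i,L_i$ of the unexposed types are all independent. Moreover, the flags and marks have their prior laws, and each $L_i$ has its prior law reweighted by a nondecreasing function.

The claim holds at $t=0$. If period $t$ ends with every niche type in the slate exposed, the likelihood of the new information does not involve the types that remain unexposed. Otherwise exactly one type $i$ in the slate stays unexposed, and one of its $j$ items is chosen. Given the newly exposed triples, the likelihood is proportional to $e^{L_i}/(b+je^{L_i})$, where $b\ge1$ depends only on the slate and the exposed data. This is increasing in $L_i$ and involves no unexposed flag or mark. The claim follows by induction.

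Now $y_t=0$ unless the slate consists of $K$ distinct unexposed niche types. In that case $x_t=0$ and

$$
y_t=(1-q)^K\,\mathbb E\Big[\frac1{1+\sum_{i\in A}e^{L_i}}\ \Big|\ \mathcal F_t\Big].
$$

By independence and stochastic dominance, this is at most its value under the prior. That value is the probability that $K$ fresh types are all low and receive no click, which is at most $a_+$. ∎

### F.2. Proof of Lemma 4

Write $k=K-1$. For $\sigma>0$ and $\rho\in(0,1]$, define

$$
g_\sigma(\rho)=\rho\,m^\xi,\qquad m=k\sigma-(k+a)\ln\rho,
$$

and set $g_\sigma(0)=0$. By (1),

$$
\int_0^\infty e^{-\sigma}g_\sigma(1-\varepsilon/a)\,d\sigma=k^\xi\,\Gamma(1+\xi)\,\Phi_a(\varepsilon). \tag{7}
$$

The derivative $g_\sigma'(\rho)=m^\xi-\xi(k+a)m^{\xi-1}$ is increasing in $m$. So it decreases in $\rho$ and increases in $\sigma$. In particular $g_\sigma$ is concave, and hence so is $\Phi_a$. Continuity follows from dominated convergence, and $\Phi_a(0)=1$ is immediate. Monotone convergence gives

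$$
\Phi_a'(0)=-\frac1a\cdot\frac{\int_0^\infty e^{-\sigma}g_\sigma'(1)\,d\sigma}{k^\xi\,\Gamma(1+\xi)}=-\frac1a\Big(1-\frac{k+a}k\Big)=\frac1k .
$$

For the inequality, change the clock to $\sigma(s)=\int_0^s(1-y/a)$. Let $s(\sigma)$ be its right-continuous inverse, which may be infinite. The function $z(\sigma)=s(\sigma)-\sigma$ is nonnegative and nondecreasing. Put $\rho(\sigma)=e^{-z(\sigma)}$. At finite $s=s(\sigma)$,

$$
e^{-s}=e^{-\sigma}\rho(\sigma),\qquad ks+\int_0^sy=k\sigma+(k+a)z(\sigma).
$$

The left side of the inequality therefore equals $\mathbb E\int_0^\infty e^{-\sigma}g_\sigma(\rho(\sigma))\,d\sigma$. The same change of variables gives

$$
\int_0^\infty e^{-\sigma}\,\mathbb E\rho(\sigma)\,d\sigma=1-\varepsilon/a=:\bar\rho .
$$

If $\bar\rho=0$, both sides of the inequality vanish. Otherwise, concavity gives

$$
\mathbb Eg_\sigma(\rho(\sigma))\le g_\sigma(\bar\rho)+g_\sigma'(\bar\rho)\,\big(\mathbb E\rho(\sigma)-\bar\rho\big).
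$$

In the last term, the first factor increases in $\sigma$ and is integrable under $e^{-\sigma}d\sigma$. The second is bounded, nonincreasing and has mean zero under that measure. By Chebyshev's association inequality, their product has a nonpositive integral. Now (7) completes the proof. ∎

### F.3. Proof of Lemma 5

Let $m_k$ be the number of matches at level $k$ in the first $t$ periods. Shocks are i.i.d., so we may attach them to matches instead of periods. Distinct matches at one level descend from disjoint sets of types. By induction on $k$, the matches at level $k$ are i.i.d., each with $K$ independent entrants of law $F_k$.

We have $m_k\le m_0K^{-k}$ and $\sum_km_k=t$, so $m_0\to\infty$. The number of clicks at level $k$ differs from $Km_{k+1}$ by at most $K$. The strong law therefore gives $m_{k+1}/m_k\to\gamma_k/K$ for each $k$. By dominated convergence, $t/m_0\to S$.

Each click adds one type to the queues, and each match above level zero removes $K$. The queues hold $O(\ln t)$ types. Hence $t-Y_t=K(t-m_0)+O(\ln t)$, which gives $Y_t/t\to K/S-(K-1)=a_-$.

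The law $F_{k+1}$ is $F_k$ reweighted by an increasing function. So $\gamma_0\le\gamma_k\le1$, and

$$
\frac1{1-\gamma_0/K}\le S\le1+\frac{\gamma_0}{K-1}.
$$

Substituting $\gamma_0=1-a_+$ gives the stated bounds on $a_-$.

Finally, $F_{k+1}\le(K/\gamma_k)F_k$ as measures. Suppose $F$ converges weakly to the point mass at $v$. By induction so does each $F_k$, and $\gamma_k\to\gamma=Ke^v/(1+Ke^v)$. Then $S\to1/(1-\gamma/K)$ by dominated convergence, so both $a_-$ and $a_+$ tend to $1-\gamma$. ∎
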